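\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[a4paper]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\trt}{\mathbb{R}^{d+1}/\mathbb{R}\mathbf{1}}
\newcommand{\bis}{\mathrm{bis}}
\newcommand{\C}{\mathcal{C}}

\begin{document}

\title[Tropical bisectors and multiclass decision boundaries]{Exact Counts for Tropical Bisectors and Multiclass Decision Boundaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Grindstaff, Lindberg, Schkoda, Sorea and Yoshida bounded the number of linear pieces of a generic tropical bisector in dimension $d$ by a quartic polynomial $U_d$, and conjectured that their bound is tight. We prove the conjecture by giving an exact formula for the number of faces of each dimension of every generic bisector. We then pass from two classes to $K$ classes. The decision boundary of a tropical embedding layer has at most $\binom K2U_d$ linear pieces. We show that this number is attained whenever $K\le 2^{\lfloor (d-1)/3\rfloor}$, and never when $K>2^{d+1}$. For every $K$, it is attained up to a relative error that is exponentially small in $d$.
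\end{abstract}
\maketitle

\section{Introduction}

An adversarial attack on a classifier, such as that of Carlini and Wagner \cite{CW}, looks for a small perturbation that carries an input across the decision boundary. As a defense, Pasque et al.\ \cite{Pasque} proposed tropical convolutional neural networks (CNNs). The last layer of such a network stores one point of $\trt$ for each class and selects the nearest one in the tropical metric. Its decision boundary is therefore assembled from tropical bisectors.

Grindstaff, Lindberg, Schkoda, Sorea and Yoshida \cite[Theorem 3.8]{GLSSY} proved that the number $\C(b)$ of linear pieces of the bisector of $0$ and a generic point $b$ is at most
\[
U_d:=4\binom{d+1}{4}+2\binom{d+1}{3}+2\binom d2+1 .
\]
They found equality in experiments for $d\le 10$, along with several smaller values, and conjectured that the bound is tight. Earlier, Criado, Joswig and Santos \cite{CJS} had classified tropical bisectors by the order of the coordinates of $b$ and their position relative to the midrange $\frac12(\max b+\min b)$. Jal and Jochemko \cite{JJ} extended this approach to other polyhedral norms, with exact counts of maximal cells for polygonal norms and for $\ell_\infty$. Results on polyhedral Voronoi diagrams with many sites, as in \cite{BSTY,CJS}, usually treat the dimension as a constant.

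Our aim is to replace the bound by an exact count, and to find how far it stays sharp for more than two classes. If $p$ and $q$ of the non-extreme coordinates of $b$ lie below and above the midrange, we show that
\[
\C(b)=U_d-2pq .
\]
This proves the conjecture. It is the top-dimensional case of a formula for all face numbers (Theorem~\ref{thm:faces}).

With $K$ classes, the largest possible number $M(K,d)$ of linear pieces is at most $\binom K2U_d$. Equality asks for all $\binom K2$ bisectors to be extremal at once, and for no piece of any of them to be hidden by the other classes. Our main result, Theorem~\ref{thm:main}, shows that this can be arranged for exponentially many classes, and no more. With $N=\lfloor (d-1)/3\rfloor$,
\begin{align*}
M(K,d)&=\tbinom K2U_d &&\text{if } K\le 2^N,\\
M(K,d)&<\tbinom K2U_d &&\text{if } K>2^{d+1},\\
M(K,d)&\ge(1-2^{1-N})\tbinom K2U_d &&\text{for all }K .
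\end{align*}
In particular $M(K,d)\sim K(K-1)d^4/12$ as $d\to\infty$, uniformly in $K$.

\section{Background}

\subsection{Tropical CNNs}
Throughout, $d\ge2$, $n=d+1$ and $[n]=\{1,\dots,n\}$. The tropical metric on $\trt$ is given by the norm
\[
\|x\|=\max_m x_m-\min_m x_m .
\]
A tropical embedding layer with $K\ge 2$ classes is specified by \emph{sites} $a^1,\dots,a^K\in\trt$, the negatives of its weight vectors. It assigns a feature vector $x$ to the class $s$ that minimizes $\|x-a^s\|$. The \emph{decision boundary} is the set on which this minimum is attained at least twice. As in \cite[Section 3]{GLSSY}, we study this set in the feature space $\trt$.

\subsection{Tropical bisectors}
Write $\bis(a,b)=\{x:\|x-a\|=\|x-b\|\}$ for $a\ne b$. The \emph{type} of a point $x\in\bis(a,b)$ is the quadruple of index sets
\[
I=\argmax(x-a),\quad J=\argmin(x-a),\quad I'=\argmax(x-b),\quad J'=\argmin(x-b).
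\]
These sets are non-empty, and $I\cap J=I'\cap J'=\emptyset$. The points of one type are cut out by linear equations and strict linear inequalities. We call such a non-empty set a \emph{face}. The faces are the relative interiors of the cells of the polyhedral complex in \cite[Section 3]{CJS}.

For $i\ne j$ and $k\ne\ell$, let $S_{i,j,k,\ell}(a,b)$ be the convex polyhedron of all $x\in\bis(a,b)$ with $i\in I$, $j\in J$, $k\in I'$ and $\ell\in J'$. The non-empty ones are the \emph{pieces} of the bisector. When $a=0$ we drop it from the notation, and $\C(b)$ is the number of pieces.

\begin{definition}
The \emph{midrange} of $b$ is $\mu=\frac12(\max b+\min b)$. We call $b$ \emph{generic} if its coordinates are distinct and different from $\mu$. In that case we put
\[
p=\#\{m:\min b<b_m<\mu\},\qquad q=\#\{m:\mu<b_m<\max b\},
\]
so that $p+q=d-1$. A generic $b$ with $q=0$ is \emph{peaked}, and the index of its largest coordinate is its \emph{peak}.
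\end{definition}

\section{Combinatorics of a single bisector}

In this section $b$ is generic and its coordinates are numbered so that
\[
b_1<\dots<b_{p+1}<\mu<b_{p+2}<\dots<b_n .
\]
The first two lemmas are a version of the cell analysis behind the classification in \cite[Section 4]{CJS}, where non-emptiness is likewise reduced to two real parameters. We prove them in the form needed for counting and for Section~\ref{sec:multi}.

For $\gamma\in\mathbb R$ let $\rho(\gamma)=\max\{b_n-\gamma,\gamma-b_1\}>0$. For $r\ge\rho(\gamma)$ consider the box
\[
B(\gamma,r)=\prod_{m=1}^n\big[\max\{0,b_m-\gamma\},\ r+\min\{0,b_m-\gamma\}\big].
\]
Its $m$-th side has length $r-|b_m-\gamma|$. So a side is a single point only if $m=n$ and $r=b_n-\gamma$, or $m=1$ and $r=\gamma-b_1$. Given $x\in B(\gamma,r)$, we call an index $m$ \emph{high} if $x_m$ is the right endpoint of the $m$-th side, and \emph{low} if it is the left endpoint.

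\begin{lemma}\label{lem:box}
The points of $\bis(b)$ correspond bijectively to the triples $(\gamma,r,x)$ with $r\ge\rho(\gamma)$ and $x\in B(\gamma,r)$ for which the four sets
\begin{align*}
I&=\{m \text{ high}: b_m\ge\gamma\}, & J&=\{m\text{ low}: b_m\le\gamma\},\\
I'&=\{m\text{ high}: b_m\le\gamma\}, & J'&=\{m\text{ low}: b_m\ge\gamma\}
\end{align*}
are non-empty. These sets form the type of $x$, and $\|x\|=\|x-b\|=r$.
\end{lemma}

\begin{proof}
Represent a point of $\trt$ by the vector $x$ with $\min x=0$. Let $r=\max x$, and let $\gamma$ be the unique number for which $y=x-b+\gamma\mathbf 1$ has minimum $0$. Then $x\in\bis(b)$ if and only if $\max y=r$. So the points of $\bis(b)$ correspond to the triples for which $x$ and $y$ lie in $[0,r]^n$ and each of them takes both values $0$ and $r$.

The condition $x,y\in[0,r]^n$ says exactly that $r\ge\rho(\gamma)$ and $x\in B(\gamma,r)$. The four displayed sets are the sets on which $x_m=r$, $x_m=0$, $y_m=r$ and $y_m=0$, respectively.
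\end{proof}

\begin{lemma}\label{lem:types}
Let $I,J,I',J'\subseteq[n]$ be non-empty with $I\cap J=I'\cap J'=\emptyset$. Put $P=I\cup J'$, $Q=J\cup I'$ and $e=|I|+|J|+|I'|+|J'|$. There is a face of type $(I,J,I',J')$ if and only if the following hold.
\begin{enumerate}[label=(\alph*)]
\item $\max Q\le\min P$.
\item If $I\cap J'\neq\emptyset$, then $I\cap J'=\{n\}$ and $\max Q\le p+1$.
\item If $J\cap I'\neq\emptyset$, then $J\cap I'=\{1\}$ and $\min P\ge p+2$.
\end{enumerate}
This face has dimension $d+3-e$.
\end{lemma}

\begin{proof}
Suppose that $(\gamma,r,x)$ has this type. Then $b_m\ge\gamma$ on $P$ and $b_m\le\gamma$ on $Q$, which gives (a). An index $m\in I\cap J'$ is both high and low, so $b_m-\gamma=r\ge\rho(\gamma)$. Hence $m=n$ and $\gamma\le\mu$, which gives (b). The proof of (c) is symmetric. An index of $P\cup Q$ with $b_m=\gamma$ lies in both $P$ and $Q$. The pair $(\gamma,r)$ therefore satisfies:
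\begin{enumerate}[label=(\roman*)]
\item $\gamma=b_m$ if $P\cap Q=\{m\}$, and $b_{\max Q}<\gamma<b_{\min P}$ if $P\cap Q=\emptyset$;
\item $r\ge b_n-\gamma$, with equality if and only if $I\cap J'\ne\emptyset$;
\item $r\ge\gamma-b_1$, with equality if and only if $J\cap I'\neq\emptyset$.
\end{enumerate}

Conversely, assume (a)--(c), and let $\Gamma$ be the set of solutions of (i)--(iii). If neither (ii) nor (iii) is an equation, we may take any $\gamma$ as in (i) and any $r>\rho(\gamma)$. If only (ii) is an equation, it determines $r$, and (iii) becomes $\gamma<\mu$. Since $b_{\max Q}<\mu$ by (b), this leaves a non-empty set of values $\gamma$ of the same dimension as in (i). The case of (iii) is symmetric. If both are equations, then $\gamma=\mu$; by (b) and (c), we have $P\cap Q=\emptyset$ and (i) holds. In every case $\Gamma$ is non-empty, of dimension
\[
2-|P\cap Q|-|I\cap J'|-|J\cap I'|=2-e+|P\cup Q| .
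\]

Fix $(\gamma,r)\in\Gamma$. The indices common to $I\cup I'$ and $J\cup J'$ are exactly those whose side is a point. So we can make the indices of $I\cup I'$ high and those of $J\cup J'$ low, and put every other coordinate in the interior of its side. An index of $P\cap Q$ lies in $I\cap I'$ or in $J\cap J'$. Hence, by (i) and Lemma~\ref{lem:box}, the points so obtained are exactly those of the required type with parameters $(\gamma,r)$. They form an open box of dimension $n-|P\cup Q|$. Adding $\dim\Gamma$ gives $n+2-e=d+3-e$.
\end{proof}

For pieces we obtain the following criterion. Necessary conditions of this kind appear in \cite[Theorem 3.7]{GLSSY}.

\begin{lemma}\label{lem:pieces}
The set $S_{i,j,k,\ell}(b)$ is non-empty if and only if
\begin{enumerate}[label=(\alph*)]
\item $\max\{j,k\}\le\min\{i,\ell\}$,
\item if $i=\ell$, then $i=n$ and $\max\{j,k\}\le p+1$, and
\item if $j=k$, then $j=1$ and $\min\{i,\ell\}\ge p+2$.
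\end{enumerate}
The pieces are the closures of the faces of dimension $d-1$.
\end{lemma}

\begin{proof}
The conditions of Lemma~\ref{lem:types} persist when the four sets are replaced by non-empty subsets. So $S_{i,j,k,\ell}(b)\neq\emptyset$ if and only if there is a face of type $(\{i\},\{j\},\{k\},\{\ell\})$. These are the faces with $e=4$. The piece is obtained from the face by making its strict inequalities weak, so it is the closure of the face.
\end{proof}

We can now state the main theorem of this section. Let $f_c(b)$ be the number of $c$-dimensional faces of $\bis(b)$, and put
\[
\kappa_e=(e-5)2^{e-1}+2e+2,\qquad
\Psi_p(z)=2\sum_{t=1}^{p}(p+1-t)(1+z)^t(1+2z)^{d-1-t}.
\]

\begin{theorem}\label{thm:faces}
For every generic $b\in\trt$,
\begin{align*}
\sum_{c=0}^{d-1}f_{d-1-c}(b)\,z^c
={}&\sum_{e=4}^{d+2}\kappa_e\left[2\binom{d+1}{e}+\binom{d+1}{e-1}\right]z^{e-4}\\
&+\Psi_p(z)+\Psi_q(z)+(1+2z)^{d-1}.
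\end{align*}
In particular,
\[
\C(b)=U_d-2pq\qquad\text{and}\qquad f_0(b)=(2d-5)2^{d-1}+2^{p+1}+2^{q+1}.
\]
\end{theorem}

\begin{proof}
We sum $z^{e-4}$ over the quadruples of Lemma~\ref{lem:types}, in four disjoint cases.

\smallskip\noindent(1) \emph{The four sets are pairwise disjoint.}
Choose their union, of size $e$. Its $\nu$ smallest elements are split into the non-empty sets $J,I'$, and the others into $I,J'$. The number of quadruples is
\[
\binom ne\sum_{\nu=1}^{e-1}(2^\nu-2)(2^{e-\nu}-2)=2\kappa_e\binom ne .
\]

\noindent(2) \emph{$I\cap J'=J\cap I'=\emptyset$ and $P\cap Q=\{m\}$.}
The union has size $e-1$, and $m$ lies in exactly one of $I\cap I'$ and $J\cap J'$. Suppose it is the first. The $\nu$ elements below $m$ are distributed over $J,I'$ with $J\neq\emptyset$, and those above $m$ over $I,J'$ with $J'\ne\emptyset$. The second possibility is symmetric, so we get
\[
2\binom n{e-1}\sum_{\nu=0}^{e-2}(2^\nu-1)(2^{e-2-\nu}-1)=\kappa_e\binom n{e-1}.
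\]

\noindent(3) \emph{Exactly one of $I\cap J'$ and $J\cap I'$ is non-empty.}
Suppose $I\cap J'=\{n\}$ and let $m=\max Q$, so that $2\le m\le p+1$. Give weight $z$ to each membership in one of the four sets. The index $n$ contributes $z^2$. Each index strictly between $m$ and $n$ lies in $I$, in $J'$ or in neither, and contributes $1+2z$. The index $m$ lies in exactly one of $J,I'$, and it may also lie in $J',I$ respectively, so it contributes $2z(1+z)$. Each index below $m$ lies in $J$, in $I'$ or in neither, and at least one of them lies in the set that misses $m$. After division by $z^4$ the product is
\[
2(1+z)(1+2z)^{n-1-m}\,\frac{(1+2z)^{m-1}-(1+z)^{m-1}}{z}
=2\sum_{t=1}^{m-1}(1+z)^t(1+2z)^{d-1-t}.
\]
The sum over $m$ is $\Psi_p(z)$. Symmetrically, $J\cap I'=\{1\}$ gives $\Psi_q(z)$.

\smallskip\noindent(4) \emph{Both intersections are non-empty.}
Each of $2,\dots,p+1$ lies in $J$, in $I'$ or in neither. Each of $p+2,\dots,n-1$ lies in $I$, in $J'$ or in neither. This gives $(1+2z)^{d-1}$.

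\smallskip
This proves the formula. Since $\kappa_4=2$, its constant term is
\[
\C(b)=4\binom{d+1}4+2\binom{d+1}3+p(p+1)+q(q+1)+1,
\]
and $p+q=d-1$ gives $p(p+1)+q(q+1)=2\binom d2-2pq$. The coefficient of $z^{d-1}$ in $\Psi_p$ is $2^d(p-1+2^{-p})$, which yields $f_0(b)$.
\end{proof}

\begin{corollary}
For fixed $d$, each of $f_0(b),\dots,f_{d-1}(b)$ is a strictly increasing function of $|p-q|$. In particular,
\[
U_d-2\big\lfloor (d-1)^2/4\big\rfloor\le\C(b)\le U_d,
\]
and both bounds are attained in every dimension. We have $\C(b)=U_d$ if and only if $b$ or $-b$ is peaked.
\end{corollary}

\begin{proof}
If $p\ge q\ge1$, replacing $(p,q)$ by $(p+1,q-1)$ adds
$2\sum_{t=q+1}^{p+1}(1+z)^t(1+2z)^{d-1-t}$
to the polynomial in Theorem~\ref{thm:faces}. All $d$ coefficients of this sum are positive. Every pair of non-negative integers with $p+q=d-1$ occurs for some $b$, and passing to $-b$ exchanges $p$ and $q$.
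\end{proof}

\subsection{Examples}

\begin{example}
In small dimensions Theorem~\ref{thm:faces} gives the following face numbers.
\[
\begin{array}{c|c|l}
d+1&\{p,q\}&(f_0,\dots,f_{d-1})\\\hline
3&\{0,1\}&(4,5)\\
4&\{1,1\}&(12,28,17)\\
4&\{0,2\}&(14,32,19)\\
5&\{1,2\}&(36,116,128,49)\\
5&\{0,3\}&(42,132,142,53)
\end{array}
\]
Each alternating sum is $(-1)^{d-1}$, consistent with $\bis(b)$ being homeomorphic to $\mathbb R^{d-1}$ \cite{CJS}. For $d+1=11$ the possible values of $\C(b)$ are $1701$, $1705$, $1713$, $1725$ and $1741$. These are exactly the values sampled in \cite[Table 1]{GLSSY}.
\end{example}

\section{Decision boundaries with many classes}\label{sec:multi}

\subsection{Visible pieces}
We call the sites $a^1,\dots,a^K$ \emph{generic} if all their differences are generic and the pieces of the bisectors $\bis(a^s,a^t)$, $s<t$, span pairwise distinct hyperplanes.

This holds outside finitely many hyperplanes in the space of sites. Indeed, the piece $S_{i,j,k,\ell}(a^s,a^t)$ spans the hyperplane
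\[
x_i-x_j-x_k+x_\ell=(a^s_i-a^s_j)-(a^t_k-a^t_\ell).
\]
View the right-hand sides as linear forms in the sites. Two of them are proportional only if they have the same $s,t$ and their indices are equal or are $(i,j,k,\ell)$ and $(j,i,\ell,k)$. By Lemma~\ref{lem:pieces}(a), these two quadruples cannot both give pieces. So each coincidence of two hyperplanes imposes a non-trivial linear equation on the sites.

\begin{definition}
A piece of $\bis(a^s,a^t)$ is \emph{visible} if it contains a point $x$ with $\|x-a^w\|>\|x-a^s\|$ for all $w\ne s,t$. We let $M(K,d)$ be the largest total number of visible pieces for $K$ generic sites in $\trt$.
\end{definition}

For generic sites, a piece meets every other bisector in dimension at most $d-2$. Hence it is visible if and only if it contributes a $(d-1)$-dimensional part to the decision boundary. Each such part is counted once, whether or not it is connected. In other words, we count the linear pieces of the decision boundary by the hyperplanes that they span. Clearly $M(K,d)\le\binom K2U_d$. Deleting a site preserves genericity and the visibility of pieces between the remaining sites.

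\subsection{Making every piece visible}
For index sets $X,Y$ we write $v_X<v_Y$ if $v_m<v_{m'}$ for all $m\in X$ and $m'\in Y$. The next lemma finds, in every piece, a single point from which both sites recede when they are displaced by any vector of a large family, with either sign.

\begin{lemma}\label{lem:lock}
Let $b$ be peaked with peak $\tau$, and let $A$ consist of the indices of its two smallest coordinates. Let $D,E$ be disjoint two-element subsets of $[n]\setminus(A\cup\{\tau\})$ with $b_D<b_E$. Then every piece of $\bis(b)$ contains a point $x$ with $\|x\|\le\|b\|$ such that
\begin{equation}\label{eq:lock}
\|x\pm v\|>\|x\|\qquad\text{and}\qquad\|x-b\pm v\|>\|x-b\|
\end{equation}
for both signs and for all $v$ with
\begin{equation}\label{eq:order}
v_D<v_\tau<v_A<v_E .
\end{equation}
\end{lemma}

\begin{proof}
If $m\in\argmax y$ and $m'\in\argmin y$, then $\|y\pm v\|\ge\|y\|\pm(v_m-v_{m'})$. So \eqref{eq:lock} holds as soon as
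\begin{equation}\label{eq:signs}
v_m-v_{m'}\text{ takes both signs on } I\times J,\text{ and both signs on } I'\times J' .
\end{equation}

Number the coordinates so that $b_1<\dots<b_n$. Then $\tau=n$, $A=\{1,2\}$ and $b_{n-1}<\mu$. Let $S_{i,j,k,\ell}(b)$ be a piece. If $j=k$, then $(i,j,k,\ell)=(n,1,1,n)$ by Lemma~\ref{lem:pieces}, and we put $\gamma=\mu$. Otherwise we put $\gamma=b_{\max\{j,k\}}$; here $2\le\max\{j,k\}<n$, because $j<i$ and $k<\ell$. In both cases
\[
b_2\le\gamma\le\mu\qquad\text{and}\qquad b_j,b_k\le\gamma\le b_i,b_\ell .
\]
Put $r=\rho(\gamma)=b_n-\gamma\le\|b\|$. Then the $n$-th side of $B(\gamma,r)$ is a point.

We choose $x\in B(\gamma,r)$ with $i,k$ high and $j,\ell$ low. These requirements are consistent: an index subject to both is $i=\ell=n$ or $j=k=1$, and its side is then a point. By Lemma~\ref{lem:box}, any such $x$ lies in $S_{i,j,k,\ell}(b)$, has norm $r$, and has $n\in I\cap J'$.

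Let $G=D$ if $b_m\le\gamma$ for both $m\in D$. Otherwise let $G=E$, and note that then $b_m>\gamma$ for both $m\in E$. Thus each of the pairs $A$ and $G$ is contained in $L=\{m:b_m\le\gamma\}$ or in its complement. If $i\ne k$, then $k\in L$ and $i\notin L$, since $b_i=\gamma$ would force $i\in\{j,k\}$. Likewise, if $j\ne\ell$, then $j\in L$ and $\ell\notin L$. So neither $A$ nor $G$ equals $\{i,k\}$ or $\{j,\ell\}$. We can therefore choose $x$ so that, in addition,
\[
A=\{\alpha^+,\alpha^-\},\quad G=\{\beta^+,\beta^-\},\quad\text{with }\alpha^+,\beta^+\text{ high and }\alpha^-,\beta^-\text{ low}.
\]
This choice does not depend on $v$. By Lemma~\ref{lem:box}, $\alpha^+\in I'$ and $\alpha^-\in J$. If $G=D$, then $\beta^+\in I'$ and $\beta^-\in J$. If $G=E$, then $\beta^+\in I$ and $\beta^-\in J'$. Now \eqref{eq:order} gives
\[
\begin{array}{c|c|c}
&I\times J&I'\times J'\\\hline
\text{in both cases}&v_n-v_{\alpha^-}<0&v_{\alpha^+}-v_n>0\\
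G=D&v_n-v_{\beta^-}>0&v_{\beta^+}-v_n<0\\
G=E&v_{\beta^+}-v_{\alpha^-}>0&v_{\alpha^+}-v_{\beta^-}<0
\end{array}
\]
and \eqref{eq:signs} follows.
\end{proof}

We apply the lemma on $N$ widely separated scales, using three coordinates for each scale. On the finest scale many sites may be placed along a line. This last step is borrowed from the classical construction of quadratic-size Voronoi diagrams from points on two skew lines; see \cite{AKL} for background.

For $T\ge2$ let $W=\{0,\dots,T-1\}\times\{0,1\}^{N-1}$. The \emph{level} $h(s,t)$ of two distinct words $s,t\in W$ is the largest $h\in[N]$ with $s_h\neq t_h$.

\begin{lemma}\label{lem:construction}
Let $N\ge2$ and $n\ge 3N+2$. There are generic sites $(a^s)_{s\in W}$ such that $\bis(a^s,a^t)$ has $U_d$ visible pieces whenever $h(s,t)\ge2$. If $T=2$, this holds for all $s\neq t$.
\end{lemma}

\begin{proof}
Put $E=\{n-1,n\}$. For $h\in[N]$ let $\tau_h=3h-2$ and $A_h=\{3h-1,3h\}$, and define $v^h\in\mathbb R^n$ by
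\[
v^h_m=\begin{cases}4n& m=\tau_h,\\ m-n& m\in A_h,\\ m&\text{otherwise.}\end{cases}
\]
The coordinates of $v^h$ are distinct and its midrange exceeds $n$. So $v^h$ is peaked with peak $\tau_h$, and its two smallest coordinates are indexed by $A_h$. Put $D_h=A_{h-1}$ for $h\ge2$, and $D_1=A_2$. Then $v^h_{D_h}<v^h_E$. If $g<h$, then $v^g_m=m$ for $m\ge 3h-2$ and $v^g_m\le 3h-3$ for $m\in D_h$. Hence
\begin{equation}\label{eq:levels}
v^g_{D_h}<v^g_{\tau_h}<v^g_{A_h}<v^g_E\qquad\text{for all }g<h .
\end{equation}

Set $a^s=\sum_{h=1}^N s_h\Lambda^hv^h$. If $h(s,t)=h$, then $\Lambda^{-h}(a^t-a^s)\to(t_h-s_h)v^h$ as $\Lambda\to\infty$. So for large $\Lambda$ the following hold.
\begin{enumerate}[label=(P\arabic*)]
\item If $h(s,t)=h$ and $t_h>s_h$, then $a^t-a^s$ is peaked and its coordinates are in the same order as those of $v^h$.
\item If $h(s,w)>h(s,t)$, then $\|a^w-a^s\|>2\|a^t-a^s\|$.
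\end{enumerate}
These are open conditions, so we may perturb the sites to be generic. Below we use only (P1) and (P2).

Let $h(s,t)=h$ with $t_h>s_h$, and assume that $h\ge2$ or $T=2$. Translate so that $a^s=0$, and put $b=a^t$. By (P1) and Theorem~\ref{thm:faces}, $\bis(b)$ has $U_d$ pieces. Fix one, and let $x$ be the point in it given by Lemma~\ref{lem:lock} for the pairs $D_h$ and $E$. We show that $\|x-a^w\|>\|x\|$ for every word $w\ne s,t$.

If $h(s,w)>h$, then (P2) gives $\|x-a^w\|>2\|b\|-\|x\|\ge\|x\|$.

Otherwise $w$ agrees with $s$ and $t$ in all positions above $h$. Position $h$ has only two possible letters, so $w_h=s_h$ or $w_h=t_h$. In the first case $h(s,w)<h$. By (P1) and \eqref{eq:levels}, $a^w=\pm v$ for some $v$ satisfying \eqref{eq:order}. In the second case $h(t,w)<h$, and $a^w=b\pm v$ for such a $v$. In both cases \eqref{eq:lock} gives $\|x-a^w\|>\|x\|$.
\end{proof}

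\subsection{An obstruction}
By Lemma~\ref{lem:pieces}, a generic bisector $\bis(b)$ always has the piece $S_{i,j,j,i}(b)$, where $b_i=\max b$ and $b_j=\min b$. We call it the \emph{central piece}. A single further site can hide it.

\begin{lemma}\label{lem:hide}
Let $c$ and $c'$ be peaked with the same peak $\tau$, and suppose that $b=c+c'$ is generic. Then $\|x-c\|<\|x\|$ for every $x$ in the central piece of $\bis(b)$.
\end{lemma}

\begin{proof}
Normalize so that $\min c=\min c'=0$. Then $0\le c_m<c_\tau/2$ and $0\le c'_m<c'_\tau/2$ for $m\neq\tau$. Thus $\max b=b_\tau$ and $\delta:=\min b\ge0$. Write $x$ as in Lemma~\ref{lem:box}. Both $I\cap J'$ and $J\cap I'$ are non-empty, so $r=b_\tau-\gamma=\gamma-\delta$. This gives
\[
2r=b_\tau-\delta,\qquad x_\tau=r,\qquad 0\le x_m\le r+b_m-\gamma=b_m-\delta .
\]
Let $y=x-c$. Then $y_\tau=r-c_\tau$ and $-c_m\le y_m\le c'_m-\delta$. For all $m,m'\ne\tau$ we obtain
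\begin{align*}
y_m-y_{m'}&\le c'_m+c_{m'}-\delta<b_\tau/2-\delta\le r,\\
y_\tau-y_m&\le r-c_\tau+c_m<r,\\
y_m-y_\tau&\le c'_m+c_\tau-\delta-r<b_\tau-\delta-r=r .
\end{align*}
Hence $\|y\|<r=\|x\|$.
\end{proof}

\subsection{The maximum number of pieces}
We now combine the construction and the obstruction.

\begin{theorem}\label{thm:main}
Let $d\ge2$, $K\ge2$ and $N=\lfloor(d-1)/3\rfloor$.
\begin{enumerate}[label=(\alph*)]
\item If $K\le2^N$, then $M(K,d)=\binom K2U_d$.
\item For every $K$, we have $M(K,d)\ge(1-2^{1-N})\binom K2U_d$.
\item If $K>2^{d+1}$, then
\[
M(K,d)\le\binom K2U_d-\frac K2\Big(\frac K{2^{d+1}}-1\Big)<\binom K2U_d .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
If $N\le1$, then (a) concerns at most $K=2$ and follows from Theorem~\ref{thm:faces}, while (b) is trivial. For these two parts we may thus assume $N\ge2$. Note that $n\ge3N+2$.

(a) Apply Lemma~\ref{lem:construction} with $T=2$ and keep any $K$ of the $2^N$ sites.

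(b) Apply Lemma~\ref{lem:construction} with $T=K$. Keep $K$ words with distinct first letters, choosing all other letters independently and uniformly at random. A given pair has level at least $2$ with probability $1-2^{1-N}$. So some choice has at least $(1-2^{1-N})\binom K2$ such pairs, and each of them contributes $U_d$ visible pieces.

(c) Given $K$ generic sites, join two of them by an edge if their bisector has $U_d$ visible pieces. We claim that every clique $X$ of this graph has at most $2^n$ vertices.

For distinct $s,t\in X$, the difference $a^t-a^s$ has $pq=0$ by Theorem~\ref{thm:faces}. As $p+q\ge1$, exactly one of $\pm(a^t-a^s)$ is peaked. Draw an arc $s\to t$ if $a^t-a^s$ is peaked, and color the arc by the peak. There is no path $s\to w\to t$ in $X$ whose two arcs have the same color. Otherwise, by Lemma~\ref{lem:hide}, the central piece of $\bis(a^s,a^t)$ would not be visible.

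We finish with a standard argument on arc colorings \cite{HE}. Label each $s\in X$ by the set of colors of the arcs entering it from $X$. If $s\to t$ has color $\tau$, then $\tau$ belongs to the label of $t$ and not to the label of $s$. So the labels are distinct subsets of $[n]$, which proves the claim.

By Tur\'an's theorem \cite{Turan}, a graph on $K$ vertices whose cliques have at most $R$ vertices has at most $(1-1/R)K^2/2$ edges. With $R=2^n$, at least $\frac K2(K/2^n-1)$ pairs are not edges. Each of these has at most $U_d-1$ visible pieces.
\end{proof}

\begin{corollary}
\begin{enumerate}[label=(\alph*)]
\item[]
\item As $d\to\infty$, $M(K,d)\sim K(K-1)d^4/12$ uniformly in $K\ge2$.
\item The limit $\lambda_d=\lim_{K\to\infty}M(K,d)/\binom K2$ exists, and
\[
2^{-(d+1)}\le U_d-\lambda_d\le 2^{1-N}U_d .
\]
\item $M(K,d)=\Theta(K^2d^4)$ for $K\ge2$ and $d\ge3$, with absolute constants.
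\end{enumerate}
\end{corollary}

\begin{proof}
Part (a) follows from Theorem~\ref{thm:main}(b), since $U_d\sim d^4/6$. Deleting a uniformly random site shows that $M(K,d)/\binom K2$ is non-increasing in $K$. So the limit exists, and its bounds come from Theorem~\ref{thm:main}(b) and (c).

For $d\ge7$, part (c) follows from Theorem~\ref{thm:main}(b). For $3\le d\le6$ it is enough to show that $M(K,d)\ge\lfloor K^2/4\rfloor$. Let $b$ be any peaked vector with $b_1<\dots<b_n$. Choose $x\in B(b_2,b_n-b_2)$ with $1,3$ high and $2$ low. Then $x\in\bis(b)$, with $3,n\in I$, $2\in J$, $1\in I'$ and $2,n\in J'$. So \eqref{eq:signs}, and hence \eqref{eq:lock}, holds for all $v$ with $v_3<v_2<v_1<v_n$.

Fix such $b$ and $v$. Take $\lfloor K/2\rfloor$ distinct sites on $\mathbb Rv$ and $\lceil K/2\rceil$ more on the same line, and translate the second group by $\Lambda b$ with $\Lambda$ large. Then perturb the sites slightly to be generic. Every difference from the first group to the second is peaked with increasing coordinates. Every difference within a group satisfies the inequalities for $v$, up to sign. So each pair of sites from different groups has a visible piece.
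\end{proof}

\begin{example}
For ten classes, as in MNIST, Theorem~\ref{thm:main}(a) gives $M(10,d)=45\,U_d$ for all $d\ge13$. For a feature vector with $64$ coordinates, the bound $\binom K2U_d$ is attained for all $K\le2^{20}$.
\end{example}

The largest $K$ with $M(K,d)=\binom K2U_d$ thus lies between $2^{\lfloor(d-1)/3\rfloor}$ and $2^{d+1}$. We have not determined its exact exponential growth rate.

\end{document}
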